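\documentclass[1p]{elsarticle}

\usepackage{hyperref}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newproof{pf}{Proof}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}

\begin{frontmatter}

\title{An Approximation Scheme for Robust Regret Single Machine Makespan Scheduling with Two-Sided Budgeted Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the minmax regret version of single machine makespan scheduling when release dates and processing times may deviate from their nominal values in both directions. A budget limits either the number of deviating parameters or their total absolute deviation. If late arrivals are the only deviations, the problem is known to be solvable in $O(n\log n)$ time. We show that early arrivals alone make it strongly NP-hard under either budget. Our main result is a deterministic polynomial time approximation scheme for both budgets, with all release dates and processing times uncertain. Its error is relative to the optimal regret, however small this is compared with the makespan.
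\end{abstract}

\end{frontmatter}

\section{Introduction}

Minimizing the makespan of jobs that arrive over time at a single machine is one of the basic problems of scheduling theory. With exact data it is solved by processing the jobs in order of arrival. Reversing time turns it into the problem of minimizing the maximum lateness. We refer to Lawler~\cite{Lawler73} and Lenstra et al.~\cite{Lenstra77} for the classical results.

Often the sequence has to be fixed before the data are known. The regret criterion~\cite{Kouvelis97} then asks for a sequence whose largest loss against the optimum in hindsight is as small as possible. In the budgeted model of Bertsimas and Sim~\cite{Bertsimas04}, each parameter may move to either side of a nominal value, and a budget~$\Gamma$ limits the joint deviation. Regret is difficult to approximate, since it is a difference that may be tiny compared with the data. For polynomially solvable problems with a linear objective and interval costs, the midpoint scenario gives a factor of~$2$~\cite{Kasperski06}, but already the spanning tree case has no approximation scheme unless $\mathrm{P}=\mathrm{NP}$; see~\cite{Kasperski26}.

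In this paper we determine the approximability of the makespan regret under two-sided budgets. Our starting point is the work of Bachtler, Krumke and Le~\cite{Bachtler20}, who solve the problem in $O(n\log n)$ time if processing times are certain and jobs can only be late. Their algorithm rests on the fact that a worst-case scenario needs just one deviating job. This fails once jobs can be early, because many early jobs may together improve the optimum in hindsight. We prove that the problem then becomes strongly NP-hard. Nevertheless, \emph{a sequence with regret at most $1+\varepsilon$ times the optimum can be computed in polynomial time for every fixed $\varepsilon>0$}, even if all release dates and processing times deviate in both directions. Both results hold for a budget on the number of deviations and for a budget on their total absolute size. For interval data without a budget, polynomial algorithms for the maximum lateness and more general maximum costs are given in~\cite{Kasperski05,Fridman20}. The work on budgeted scheduling in~\cite{Bougeret19,Bougeret21,Goldberg26} concerns the absolute criterion, for which downward deviations are irrelevant. We know of no earlier constant-factor guarantee for our problem.

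The scheme draws on several known ideas. The search for a bad scenario resembles the covering problems on a path studied in~\cite{Hoehn18}, and compressed load profiles are a common tool in dynamic programs on paths; see, e.g.,~\cite{Hwang26}. We compress with the eager q-digest of Gupta, Singhal and Wu~\cite{Gupta24}, a variant of the quantile sketch of~\cite{Shrivastava04}. The sketch is applied to a random sample, which stays accurate under adaptive choices as in~\cite{BenEliezer20}, and the randomness is removed by a pessimistic estimator~\cite{Raghavan88}.

Section~\ref{sec:notation} describes the model, and Section~\ref{sec:hardness} contains the hardness results. In Section~\ref{sec:reduction} we show that, for any uncertainty set, it suffices to find nearly worst scenarios for $O(n^2)$ sequences. Such scenarios are computed in Section~\ref{sec:discrete} for the discrete budget and in Section~\ref{sec:continuous} for the continuous one.

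\section{Notation and the Two-Sided Framework}
\label{sec:notation}

The jobs $\mathcal{J}=\{1,\dots,n\}$ are processed on one machine without preemption. A \emph{scenario}~$\xi$ gives each job~$j$ a release date $r_j\geq 0$ and a processing time $p_j>0$. A schedule is a permutation~$\pi$, where $\pi(i)$ is the job in position~$i$ and every job starts as early as possible. Its makespan is
\begin{align}\label{eq:makespan}
  C_{\max}(\pi,\xi)=\max_{1\leq i\leq n}\Bigl\{r_{\pi(i)}+\sum_{l=i}^n p_{\pi(l)}\Bigr\}.
\end{align}
A job $\pi(i)$ attaining this maximum is \emph{critical}. The optimal makespan $M(\xi)$ is attained by sorting the jobs by release date (the ERD rule). For a nonempty compact set~$U$ of scenarios, let
\begin{align*}
  R(\pi,\xi)=C_{\max}(\pi,\xi)-M(\xi),\qquad R(\pi)=\max_{\xi\in U}R(\pi,\xi),\qquad R^*=\min_\pi R(\pi).
\end{align*}
The problem Robust Regret $1|r_j|C_{\max}$ asks for a schedule with $R(\pi)=R^*$.

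We are given nominal values $\hat r_j\in[\underline r_j,\overline r_j]$ and $\hat p_j\in[\underline p_j,\overline p_j]$, where $\underline r_j\geq0$ and $\underline p_j>0$, weights $w_j\geq 0$, and a budget $\Gamma\geq0$. All numbers are rational and encoded in binary. Let $\mathcal{B}$ be the set of scenarios in which each of the $2n$ parameters lies in its interval. The continuous and the discrete uncertainty set are
\begin{align*}
  U_1&=\Bigl\{\xi\in\mathcal{B} \Bigm| \sum_{j\in\mathcal{J}}\bigl(w_j|r_j-\hat r_j|+|p_j-\hat p_j|\bigr)\leq\Gamma\Bigr\},\\
  U_2&=\bigl\{\xi\in\mathcal{B} \bigm| |\{j: r_j\neq\hat r_j\}|+|\{j: p_j\neq\hat p_j\}|\leq\Gamma\bigr\}.
\end{align*}
The sets of~\cite{Bachtler20} are the special case with $\hat r_j=\underline r_j$, $w_j=1$ and certain processing times. The weights allow release date deviations to be normalized as in~\cite{Bertsimas04}. Processing time deviations are unweighted in~$U_1$, and our proof uses this.

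We also need a third set. Each job~$j$ has an explicit list~$L_j$ of \emph{modes} $(r_j,p_j,c_j)$, where $c_j\geq0$ is a cost. The set $U_3$ consists of all choices of one mode per job with total cost at most~$\Gamma$. We call the lists \emph{$Q$-bounded} if the sums $c_i+\dots+c_l$, over all $i\leq l$ and all choices of modes, take at most $Q$ values, or if the sums $p_i+\dots+p_l$ do. For example, $Q$ is polynomial if the costs are polynomially bounded integers or if the processing times are certain.

Solving the nominal problem gives no finite ratio, even for symmetric intervals. Take three jobs with processing times $6,1,100$ and nominal release dates $0,5,6$, and let $r_2$ vary in $[0,10]$. The schedule $(1,3,2)$ has regret~$0$, while $(1,2,3)$ has regret~$4$.

We use two facts about the optimal makespan. The first is immediate from~\eqref{eq:makespan} and appears in~\cite{Bachtler20} for release dates.

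\begin{lemma}\label{lem:monotone}
  If one release date or processing time is raised by $x\geq 0$, then each of $C_{\max}(\pi,\xi)$ and $M(\xi)$ grows by an amount in $[0,x]$. In particular, $R(\pi,\xi)$ changes by at most~$x$.
\end{lemma}

Whenever a single schedule~$\pi$ is fixed, we number the jobs so that $\pi$ is the identity. We write $p[i,l]=p_i+\dots+p_l$, where empty sums are zero. For a scenario~$\xi$, define
\begin{align*}
  A_i(t)=\sum_{l>i:\; r_l<t}p_l \qquad\text{and}\qquad \tilde r_i=\max_{t\leq r_i}\,\{t-A_i(t)\}.
\end{align*}
Thus $A_i(t)$ is the work that arrives before time~$t$ but has to wait for job~$i$. The maximum is attained at a release date of~$\xi$, since rounding $t$ up to a release date does not change $A_i(t)$.

\begin{lemma}\label{lem:discount}
  Every scenario satisfies $M(\xi)=\max_i\{\tilde r_i+p[i,n]\}$.
\end{lemma}

\begin{pf}
  For $t\leq r_i$, the number $t-A_i(t)+p[i,n]$ equals $t$ plus the total processing time of the jobs $l\geq i$ with $r_l\geq t$. This set of jobs is nonempty, so the number is at most $M(\xi)$. Conversely, applying~\eqref{eq:makespan} to an ERD schedule gives a release date~$t$ with $M(\xi)\leq t+\sum_{l: r_l\geq t}p_l$. If $i$ is the first job with $r_i\geq t$, the right-hand side equals $t-A_i(t)+p[i,n]$. \qed
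\end{pf}

\section{Hardness of the Robust Regret Criterion}
\label{sec:hardness}

Consider $k$ jobs, all available at time zero on one machine, with positive integer processing times~$p_i$, integer due dates~$d_i$ and integer deadlines~$\bar d_i$, where $0\leq d_i\leq\bar d_i$. Given an integer $B\geq0$, it is strongly NP-hard to decide whether some sequence meets all deadlines and has at most $B$ tardy jobs (Yuan~\cite{Yuan17}). The same holds if the total tardiness is to be at most~$B$ instead (Chen and Yuan~\cite{Chen19}).

\begin{theorem}\label{thm:hard}
  Finding an optimal schedule for Robust Regret $1|r_j|C_{\max}$ with uncertainty set $U_1$ or~$U_2$ is strongly NP-hard, and there is no fully polynomial time approximation scheme unless $\mathrm{P}=\mathrm{NP}$. This holds even if the processing times are certain, $\overline r_j=\hat r_j$ and $w_j=1$ for all~$j$.
\end{theorem}

\begin{pf}
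  We reduce from the total tardiness problem for~$U_1$ and from the tardy jobs problem for~$U_2$. Let
  \begin{align*}
    H=\max_i\bar d_i,\qquad P=\sum_i p_i,\qquad T=H+P+1,\qquad \theta=P+1-\frac{1}{k+2}.
  \end{align*}
  Each original job~$i$ keeps its processing time and gets $\underline r_i=H-\bar d_i$ and $\hat r_i=H-d_i$. We add two jobs $a$ and~$b$ of length~$T$. Job~$a$ has the certain release date~$T$, and job~$b$ has $\underline r_b=H$ and $\hat r_b=T+\theta$. We set $\Gamma=B+\hat r_b-H$ for~$U_1$ and $\Gamma=B+1$ for~$U_2$.

  Let $M_0(\xi)$ be the optimal makespan of the original jobs, and let $\phi(\xi)=\max\{M_0(\xi),r_b\}\geq H$. When scheduled first, the original jobs finish by time $H+P<T$ in any order. The ERD rule therefore gives
  \begin{align*}
    M(\xi)=\min\{T,\phi(\xi)\}+2T.
  \end{align*}
  Reversing the order in~\eqref{eq:makespan} shows that $M_0(\xi)\leq H+\lambda$ if and only if some sequence of the given instance has completion times $C_i\leq H-r_i+\lambda$ for all~$i$.

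  For a yes-instance, the scenario with $r_i=H-\max\{d_i,C_i\}$ and $r_b=H$ respects the budget and has $\phi=H$. Conversely, suppose that a scenario within the budget has $\phi=H+\lambda$ with $\lambda<1/(k+1)$. By integrality, the corresponding sequence meets all deadlines. In~$U_2$, job~$b$ deviates, so at most $B$ original jobs deviate, and the others are on time. In~$U_1$, the original jobs deviate by at most $B+\lambda$ in total, so the total tardiness is at most $B+(k+1)\lambda<B+1$. Hence a no-instance has $\phi\geq H+1/(k+1)$ in all scenarios.

  A schedule with $a$ before~$b$ has makespan at least $3T$, with equality if the original jobs come first. So the least regret of such a schedule is $P+1$ for a yes-instance and at most $P+1-1/(k+1)$ for a no-instance. A schedule with $b$ before~$a$ has regret at least~$\theta$ in the nominal scenario. If the original jobs come first, its regret is at most~$\theta$ when $r_b>T$ and at most $P\leq\theta$ when $r_b\leq T$. So the least regret of such a schedule is~$\theta$.

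  Consequently, an optimal schedule has $b$ before~$a$ exactly for yes-instances. The two values compared differ by more than $(k+2)^{-2}$ and are at most $P+1$. Thus the same holds for every schedule within a factor $1+(k+2)^{-2}(P+1)^{-1}$ of the optimum. After scaling time by $k+2$, all data are polynomially bounded integers. \qed
\end{pf}

For the set $U_3$, some restriction such as $Q$-boundedness is necessary.

\begin{theorem}\label{thm:knapsack}
  Unless $\mathrm{P}=\mathrm{NP}$, Robust Regret $1|r_j|C_{\max}$ with uncertainty set $U_3$ and unrestricted lists has no polynomial time $\alpha$-approximation for any constant~$\alpha$.
\end{theorem}

\begin{pf}
  Take a knapsack instance with positive integer sizes~$g_i$, values~$v_i$, capacity~$\Gamma$ and target $V\geq2$. Add an item of size~$\Gamma$ and value $V-1$, which does not change the answer. Fix an integer $\kappa>\alpha$. Item~$i$ becomes a job with modes $(0,1+\kappa v_i,0)$ and $(0,1,g_i)$. Let $T=\sum_i(1+\kappa v_i)-\kappa(V-1)$. The total length of these jobs can always be made equal to~$T$. It is never below~$T$ for a no-instance, and it can be made at most $T-\kappa$ for a yes-instance.

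  Add a job~$a$ with the single mode $(T,1,0)$ and a job~$b$ with modes $(0,\kappa,0)$ and $(T+1,\kappa,0)$. Every schedule with $b$ before~$a$ has regret at least~$1$: let the items have total length~$T$ and let $b$ be late. Its regret is exactly~$1$ if the items come first. For a no-instance, the items followed by $a$ and then~$b$ have regret~$0$. For a yes-instance, short items and an early~$b$ give $M=T+1$, so every schedule with $a$ before~$b$ has regret at least~$\kappa$. An $\alpha$-approximate schedule thus has $b$ before~$a$ exactly for yes-instances. \qed
\end{pf}

\section{From Scenarios to Schedules}
\label{sec:reduction}

Let $U$ be any uncertainty set. Lawler's rule~\cite{Lawler73} would build an optimal schedule job by job, but it requires us to evaluate partial schedules. Our method for finding bad scenarios needs a complete schedule. We therefore use a different procedure, in the spirit of the lifting of progress measures~\cite{Jurdzinski00}.

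\begin{theorem}\label{thm:reduction}
  Let $\alpha\geq1$, and suppose that an oracle returns for each schedule~$\pi$ a scenario $\xi\in U$ with $R(\pi,\xi)\geq R(\pi)/\alpha$. Then $\binom n2+1$ oracle calls and polynomial additional time suffice to find a schedule~$\pi$ and a number~$v$ with $v\leq R^*\leq R(\pi)\leq\alpha v$.
\end{theorem}

\begin{pf}
  Give each job a label $z_j=1$ and repeat the following step $\binom n2+1$ times. Sort the jobs by non-decreasing label, call the oracle for this schedule~$\pi$, and record the value $R(\pi,\xi)$. Then add one to the label of a job that is critical for $\pi$ under~$\xi$. At the end, return the schedule with the smallest recorded value~$v$. Its regret is at most $\alpha v$, so it remains to show that $v\leq R^*$.

  Suppose that all recorded values exceed~$R^*$. Let $\pi^*$ be optimal and let $z_j^*$ be the position of job~$j$ in~$\pi^*$. We claim that $z\leq z^*$ throughout. Consider a step with critical job~$j$, and let $S$ consist of $j$ and the jobs after it in~$\pi$. If $j$ were the first job of~$S$ in~$\pi^*$, then
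  \begin{align*}
    C_{\max}(\pi^*,\xi)\geq r_j+\sum_{l\in S}p_l=C_{\max}(\pi,\xi),
  \end{align*}
  and hence $R^*\geq R(\pi,\xi)$, contrary to our assumption. So some $i\in S$ has $z_i^*<z_j^*$. Then $z_j\leq z_i\leq z_i^*<z_j^*$, and the claim still holds after $z_j$ is raised. This allows at most $\sum_j(z_j^*-1)=\binom n2$ steps, a contradiction. \qed
\end{pf}

From now on, $1/\delta$ is an integer that is at least~$12$. A \emph{$\delta$-test} receives a schedule~$\pi$ and a rational target $\Delta>0$, and it either fails or returns a scenario of~$U$. If some scenario of~$U$ has regret at least~$\Delta$, the test must return one with regret at least $(1-5\delta)\Delta$.

\begin{corollary}\label{cor:test}
  Let $U$ be $U_1$, $U_2$ or $U_3$, and let $12\delta\leq\varepsilon\leq1$. A schedule with $R(\pi)\leq(1+\varepsilon)R^*$ can be found by calls to a $\delta$-test. The number of calls, the length of the targets and the remaining work are polynomial in the input size and~$1/\delta$.
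\end{corollary}

\begin{pf}
  There is a polynomially bounded~$\ell$ such that each $R(\pi)$ is zero or lies in $[2^{-\ell},2^\ell]$. Indeed, $R(\pi)$ is the maximum of $r_j+p[j,n]-C_{\max}(\sigma,\xi)$ over all jobs~$j$, schedules~$\sigma$ and scenarios~$\xi$. For~$U_3$ this is a signed sum of input numbers. For $U_1$ and~$U_2$ it is the value of a linear program of polynomial size, once $j$, $\sigma$ and, for~$U_2$, the parameters allowed to deviate are fixed.

  Run the test for all powers of $1+\delta$ in $[2^{-\ell-1},2^\ell]$ and keep the scenario of largest regret. If all runs fail, take any scenario of~$U$. If $R(\pi)>0$, one target lies in $[R(\pi)/(1+\delta),R(\pi)]$. So in all cases the regret found is at least $(1-6\delta)R(\pi)\geq R(\pi)/(1+\varepsilon)$, and Theorem~\ref{thm:reduction} applies. \qed
\end{pf}

\section{Discrete Budget}
\label{sec:discrete}

We construct a $\delta$-test for $U_3$ with $Q$-bounded lists, which will also cover~$U_2$. Fix $\pi$ and~$\Delta$. Let $t_1<\dots<t_m$ be the release dates that occur in the lists, called \emph{dates} for short, and put
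\begin{align*}
  h=\lceil\log_2m\rceil,\qquad K=2\delta^{-2}\lceil\log_2(4nm)\rceil,\qquad \eta=\Delta/K.
\end{align*}

We choose the modes from the last job to the first. By Lemma~\ref{lem:discount}, the jobs after~$i$ affect $\tilde r_i$ only through the function~$A_i$. To recognize a regret of~$\Delta$, it is enough to know $\min\{\Delta,A_i\}$. We store this function approximately, in units of~$\eta$, with $O(K)$ bits. The data structure is the eager q-digest of~\cite{Gupta24} with node capacity one, which we truncate to its first $K$ nodes.

The \emph{code} of $t_k$ is the $h$-digit binary representation of $k-1$, followed by infinitely many zeros. A \emph{node} is a finite, possibly empty, prefix of a code. For a node~$v$, let $\tau(v)$ be the smallest date whose code starts with~$v$. We order the nodes lexicographically, with every word preceding its extensions. Then $\tau$ is non-decreasing. A \emph{digest} is a set~$D$ of at most $K$ nodes that is closed under taking prefixes. To \emph{insert} a date, we add the shortest prefix of its code that is not yet in~$D$. If there are now $K+1$ nodes, we delete the last one. The result is again a digest. Let $\rk_D(t)=|\{v\in D:\tau(v)<t\}|$.

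\begin{lemma}\label{lem:digest}
  There are at most $4^K+1$ digests. Let $t$ be a date, and let $D$ arise from the empty digest by insertions, $N$ of which insert a date smaller than~$t$. Then
  \begin{align*}
    \min\{K,N\}\leq\rk_D(t)\leq\min\{K,N+h\}.
  \end{align*}
\end{lemma}

\begin{pf}
  A nonempty digest is a binary tree. It is determined by listing, for its nodes in order, two bits that say which children are present. Padding this list to $2K$ bits proves the first claim.

  The lower bound follows by induction. Inserting a date smaller than~$t$ adds a node that is counted in $\rk_D(t)$. If a deletion removes a counted node, then all $K$ remaining nodes are counted, because $\tau$ is non-decreasing.

  For the upper bound, at most $N$ counted nodes were added for dates smaller than~$t$. Any other counted node~$v$ was added for a date~$t'$ with $\tau(v)<t\leq t'$. Then $v$ is a common prefix of the codes of $\tau(v)$ and~$t'$. So it has length less than~$h$ and is a prefix of the code of~$t$. There are only $h$ such nodes. \qed
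\end{pf}

Jobs may be much shorter than~$\eta$, so we round their lengths at random. The choice of a mode must not depend on the outcome of its own rounding, since an optimization would then exploit the errors. This leads to the following one-player game, defined for each job~$j$.

The game starts with the empty digest and has rounds $i=n,n-1,\dots,1$. Let $D_i$ be the digest before round~$i$. Knowing all earlier outcomes, the player chooses a mode $(r_i,p_i,c_i)\in L_i$. This determines
\begin{align*}
  \rho_i=\max\{t-\eta\,\rk_{D_i}(t) : t\text{ is a date},\ t\leq r_i\}
  \qquad\text{and}\qquad \mu_i=\min\{p_i,\Delta\}/\eta.
\end{align*}
Then a fresh coin determines a number $X_i\in\{\lfloor\mu_i\rfloor,\lceil\mu_i\rceil\}$ with mean~$\mu_i$, and the date~$r_i$ is inserted $X_i$ times. With $\Delta'=(1-\delta)\Delta$, the player \emph{wins} if the total cost is at most~$\Gamma$ and
\begin{align}\label{eq:win}
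  \rho_i+p[i,n]\leq r_j+p[j,n]-\Delta'\qquad\text{for all } i\in\mathcal{J}.
\end{align}
We write $N_i(t)$ and $\nu_i(t)$ for the sums of $X_l$ and of~$\mu_l$, respectively, over all $l>i$ with $r_l<t$. By the definition of $\mu_l$,
\begin{align}\label{eq:mean}
  \eta\,\nu_i(t)\leq A_i(t)\qquad\text{and}\qquad \eta\min\{K,\nu_i(t)\}=\min\{\Delta,A_i(t)\}.
\end{align}

\begin{lemma}\label{lem:complete}
  If some $\xi\in U_3$ has $R(\pi,\xi)\geq\Delta$ and critical job~$j$, then the game for~$j$ can be won with probability at least $3/4$.
\end{lemma}

\begin{pf}
  The player chooses the modes of~$\xi$ and ignores the coins. Then $N=N_i(t)$ is a sum of independent $0/1$ variables and has mean $\nu=\nu_i(t)$. Consider the event $N<\min\{K,\nu\}-\delta K$. It is impossible if $\nu\leq\delta K$. Otherwise we use the Chernoff bound $\Pr[N\leq(1-\beta)\nu]\leq e^{-\beta^2\nu/2}$, with $\beta=\delta K/\nu$ if $\nu\leq K$ and with $\beta=\delta$ if $\nu>K$. In both cases the event has probability at most $e^{-\delta^2K/2}\leq1/(4nm)$.

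  With probability at least $3/4$, the event occurs for no job~$i$ and no date~$t$. Lemma~\ref{lem:digest} and~\eqref{eq:mean} then give $\eta\,\rk_{D_i}(t)\geq\min\{\Delta,A_i(t)\}-\delta\Delta$, and hence $\rho_i\leq\max\{r_i-\Delta,\tilde r_i\}+\delta\Delta$. By \eqref{eq:makespan} and Lemma~\ref{lem:discount},
  \begin{align*}
    \rho_i+p[i,n]\leq\max\{C_{\max}(\pi,\xi)-\Delta,\,M(\xi)\}+\delta\Delta=C_{\max}(\pi,\xi)-\Delta'.
  \end{align*}
  Since $j$ is critical, this is~\eqref{eq:win}. \qed
\end{pf}

To solve the game, we describe its state by a triple $(D,g,x)$. Here $D$ is the digest, $g$ is the cost so far, and $x$ keeps track of~\eqref{eq:win}. The initial state is $(\emptyset,0,-\Delta)$. Round~$i$ acts on~$x$ as follows.
\begin{itemize}
  \item If $i>j$, replace $x$ by $\max\{\rho_i,x-p_i\}$.
  \item If $i=j$, check that $\max\{\rho_j,x-p_j\}\leq r_j-\Delta'$, and replace $x$ by $\Delta'-r_j$.
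  \item If $i<j$, check that $x+p_i+\rho_i\leq0$, and replace $x$ by $x+p_i$.
\end{itemize}
A failed check leads to a permanent losing state. Since $\rho_n\geq-\Delta$, we have $x=\max_{l\geq i}\{\rho_l-p[i,l-1]\}$ after a round $i>j$. So the check in round~$j$ is~\eqref{eq:win} for all $i\geq j$. After a round $i\leq j$ we have $x=\Delta'-r_j+p[i,j-1]$, so the later checks are~\eqref{eq:win} for $i<j$. Thus the player wins exactly if no check fails and $g\leq\Gamma$ at the end.

Let $V_0(D,g,x)$ be $1$ if $g\leq\Gamma$ and $0$ otherwise. For a state before round~$i$, let $V_i$ be the maximum, over the modes in~$L_i$, of the expected value of $V_{i-1}$ at the next state, rounded down to a multiple of $1/(4n)$. The losing state always has value~$0$. Each round adds an error of at most $1/(4n)$. In the situation of Lemma~\ref{lem:complete}, the initial state therefore has $V_n\geq1/2$. We store these functions by their breakpoints, a standard device for monotone dynamic programs~\cite{Halman14}.

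\begin{lemma}\label{lem:values}
  For $Q$-bounded lists, tables that give $V_0,\dots,V_n$ at all reachable states can be computed in time polynomial in $4^K$, $Q$ and the size of the input, including~$\Delta$.
\end{lemma}

\begin{pf}
  The updates of $g$ and $x$ are non-decreasing functions, smaller values only help to pass the checks, and the digest evolves independently of both. By induction, $V_i$ is non-increasing in $g$ and in~$x$.

  One of these two coordinates has few possible values. If the cost sums take at most $Q$ values, then $g$ takes at most $Q+1$. If the processing time sums do, then $x$ takes at most $m(K+1)(Q+1)$ values after each round, because it has the form $t-k\eta-p[i,l-1]$ or $\Delta'-t+p[i,j-1]$ with a date~$t$ and $k\in\{0,\dots,K\}$. The sums can be listed by adding one job at a time.

  For every digest and every such value, we store $V_i$ as a function of the other coordinate. After clearing denominators, this coordinate is an integer. Before round~$i$ it lies in $[-(n+1-i)W,(n+1-i)W]$, where $W$ is $\Delta$ plus the largest value of $r+p+c$ over all modes. The updates map each of these ranges into the next. The function to be stored is monotone, takes at most $4n+1$ values, and can be evaluated at any point from the table of~$V_{i-1}$. Binary search thus finds its at most $4n$ breakpoints in polynomial time. \qed
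\end{pf}

\begin{lemma}\label{lem:sound}
  If the initial state has $V_n\geq1/2$, then a scenario $\xi\in U_3$ with $R(\pi,\xi)\geq(1-4\delta)\Delta$ can be computed deterministically from the tables in polynomial time.
\end{lemma}

\begin{pf}
  Once the mode of job~$l$ is chosen, the expectation of $(1+\delta)^{X_l}$ is
  \begin{align*}
    q_l=(1+\delta)^{\lfloor\mu_l\rfloor}\bigl(1+\delta(\mu_l-\lfloor\mu_l\rfloor)\bigr)\leq e^{\delta\mu_l}.
  \end{align*}
  When rounds $n,\dots,i+1$ have been played, let
  \begin{align*}
    \Phi_i=\sum_{k=1}^m\ \prod_{l>i:\;r_l<t_k}\frac{(1+\delta)^{X_l}}{q_l}
    \qquad\text{and}\qquad \Psi_i=V_i-\frac{\Phi_i}{4m},
  \end{align*}
  where $V_i$ is taken at the current state. These are rational numbers of polynomial length. Initially $\Phi_n=m$ and $\Psi_n\geq1/4$.

  In round~$i$, choose a mode attaining the maximum in the definition of~$V_i$. The expectation of $V_{i-1}$ is then at least~$V_i$, and that of $\Phi_{i-1}$ equals~$\Phi_i$. So one of the at most two values of~$X_i$ gives $\Psi_{i-1}\geq\Psi_i$, and we take this value. Thus $\Psi_i\geq1/4$ throughout. It follows that $V_0>0$, so the play is won and the chosen modes form a scenario $\xi\in U_3$. It also follows that $\Phi_i\leq3m$, and hence
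  \begin{align*}
    (1+\delta)^{N_i(t)}\leq3m\,e^{\delta\nu_i(t)}
  \end{align*}
  for all jobs~$i$ and dates~$t$. Since $\ln(1+\delta)\geq\delta/(1+\delta)$, we obtain
  \begin{align*}
    N_i(t)\leq(1+\delta)\nu_i(t)+2\delta^{-1}\ln(3m)\leq(1+\delta)\nu_i(t)+\delta K.
  \end{align*}
  As $h\leq\delta K$, Lemma~\ref{lem:digest} yields
  \begin{align*}
    \rk_{D_i}(t)\leq\min\{K,\,(1+\delta)\nu_i(t)+2\delta K\}\leq\nu_i(t)+3\delta K.
  \end{align*}
  By~\eqref{eq:mean} we get $\eta\,\rk_{D_i}(t)\leq A_i(t)+3\delta\Delta$. The maximum defining $\tilde r_i$ is attained at a date, so $\tilde r_i\leq\rho_i+3\delta\Delta$. Finally, Lemma~\ref{lem:discount} and~\eqref{eq:win} give
  \begin{align*}
    M(\xi)\leq r_j+p[j,n]-\Delta'+3\delta\Delta\leq C_{\max}(\pi,\xi)-(1-4\delta)\Delta,
  \end{align*}
  as claimed. \qed
\end{pf}

\begin{theorem}\label{thm:lists}
  For $Q$-bounded lists there is a deterministic algorithm that either fails or returns a scenario $\xi\in U_3$ with $R(\pi,\xi)\geq(1-4\delta)\Delta$. It does not fail if some scenario in~$U_3$ has regret at least~$\Delta$. Its running time is $(4nm)^{O(1/\delta^2)}$ times a polynomial in $Q$ and the input size.
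\end{theorem}

\begin{pf}
  Compute the tables of Lemma~\ref{lem:values} for each job~$j$. If the initial state has $V_n\geq1/2$ for some~$j$, apply Lemma~\ref{lem:sound}, and otherwise fail. By Lemma~\ref{lem:complete}, such a job exists whenever some scenario has regret at least~$\Delta$. \qed
\end{pf}

\begin{corollary}\label{cor:discrete}
  Let $0<\varepsilon\leq1$. For Robust Regret $1|r_j|C_{\max}$ with uncertainty set~$U_2$, a schedule with regret at most $(1+\varepsilon)R^*$ can be computed deterministically in time $(n/\varepsilon)^{O(1/\varepsilon^2)}$ times a polynomial in the input size. For $U_3$ with $Q$-bounded lists and fixed~$\varepsilon$, the same guarantee is achieved in time polynomial in $Q$ and the input size.
\end{corollary}

\begin{pf}
  For~$U_3$, combine Theorem~\ref{thm:lists} with Corollary~\ref{cor:test}, taking $1/\delta=\lceil12/\varepsilon\rceil$. Now let $\xi\in U_2$ have critical job~$j$. The function $r_j+p[j,n]-M$ is a lower bound on the regret in every scenario and equals it at~$\xi$. By Lemma~\ref{lem:monotone}, it is non-decreasing in $r_j,p_j,\dots,p_n$ and non-increasing in the other parameters. So we can move all deviating parameters to endpoints of their intervals without decreasing the regret. It therefore suffices to give each job at most nine modes, whose cost is the number of deviating parameters. These lists are $(2n+1)$-bounded and have $m\leq3n$. Hence Theorem~\ref{thm:lists} provides a $\delta$-test for~$U_2$. \qed
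\end{pf}

\section{Continuous Budget}
\label{sec:continuous}

Now consider~$U_1$, again with $\pi$ and $\Delta$ fixed. The intervals may be exponentially longer than~$\Delta$, so a uniform grid would give exponentially long lists. We show that polynomially many grid points suffice.

For a scenario~$\xi$, let $s_i=C_{\max}(\pi,\xi)-p[i,n]$ for $i=1,\dots,n+1$. Then $r_i\leq s_i$ for all jobs, with equality for the critical ones. Lemma~\ref{lem:discount} becomes
\begin{align}\label{eq:local}
  R(\pi,\xi)=\min_{i\in\mathcal{J}}\ \min_{t\leq r_i}\,\{s_i-t+A_i(t)\}.
\end{align}

\begin{lemma}\label{lem:transfer}
  Let $\xi$ have regret at least~$\Delta$ and critical job~$j$. Let $\xi'=(r',p')$ be a scenario, and define $s'$ by $s'_j=r'_j$ and $s'_{l+1}-s'_l=p'_l$ for all~$l$. Suppose that
  \begin{enumerate}[(a)]
    \item $p'_l\geq\min\{p_l,\Delta\}$ for all jobs~$l$, and
    \item $s'_i-r'_l\geq\min\{s_i-r_l,\Delta\}$ for all jobs $i,l$ with $r_l\leq s_i$.
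  \end{enumerate}
  Then $\xi'$ also has regret at least~$\Delta$ and critical job~$j$.
\end{lemma}

\begin{pf}
  Condition~(b) with $l=i$ gives $r'_i\leq s'_i$. So $j$ is critical under~$\xi'$, and \eqref{eq:local} holds for~$\xi'$ with the numbers~$s'_i$. Fix a job~$i$ and $t'\leq r'_i$, and let $y=s'_i-t'\geq0$. We must show that $y+A'_i(t')\geq\Delta$, where $A'_i$ refers to~$\xi'$. We may assume that $y<\Delta$.

  Put $t=s_i-y$. From $\Delta>y\geq s'_i-r'_i\geq\min\{s_i-r_i,\Delta\}$ we get $t\leq r_i$. Hence $A_i(t)\geq\Delta-y$ by~\eqref{eq:local}. If $r_l<t$, then $s_i-r_l>y$, so (b) gives $s'_i-r'_l>y$, that is, $r'_l<t'$. Together with~(a), this yields $A'_i(t')\geq\min\{A_i(t),\Delta\}\geq\Delta-y$. \qed
\end{pf}

A \emph{pattern} is a triple of indices $0\leq k<j\leq k'\leq n$. The jobs $k$ and~$k'$ are called \emph{free}, where $k=0$ means that only $k'$ is free. Every other job~$l$ gets the reference length
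\begin{align*}
  p^*_l=\begin{cases}
    \underline p_l & \text{if } k<l<j,\\
    \overline p_l & \text{if } j\leq l<k',\\
    \hat p_l & \text{if } l<k \text{ or } l>k'.
  \end{cases}
\end{align*}
Let $Z$ consist of zero, all interval endpoints and nominal values, all sums of reference lengths of consecutive non-free jobs, and the negatives of these numbers. An \emph{anchor} of the pattern is a sum of $20$ elements of~$Z$, repetitions allowed. Since $|Z|=O(n^2)$, there are polynomially many anchors.

\begin{lemma}\label{lem:structure}
  If some scenario in $U_1$ has regret at least~$\Delta$, then there are a pattern and a scenario in~$U_1$ with regret at least~$\Delta$ such that
  \begin{enumerate}[(i)]
    \item $|p_l-p^*_l|\leq\Delta$ for every non-free job~$l$, and
    \item every release date and the processing time of every free job lies within $20n\Delta$ of an anchor.
  \end{enumerate}
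\end{lemma}

\begin{pf}
  Let $\xi\in U_1$ have regret at least~$\Delta$ and critical job~$j$. Put $[\alpha_l,\beta_l]=[\underline p_l,\hat p_l]$ for $l<j$ and $[\alpha_l,\beta_l]=[\hat p_l,\overline p_l]$ for $l\geq j$. Reset each $p_l\notin[\alpha_l,\beta_l]$ to its nominal value. This saves budget and keeps $j$ critical. By Lemma~\ref{lem:monotone}, it does not decrease the regret.

  We treat the two sides $\{1,\dots,j-1\}$ and $\{j,\dots,n\}$ separately. On one side, let $i$ be the first job with $p_i<\beta_i$, and let $l$ be the last job with $p_l>\alpha_l+\Delta$. As long as both exist and $i<l$, raise $p_i$ and lower $p_l$ by the same amount until one of the two inequalities becomes an equation. The budget used does not change. The numbers $s_{i+1},\dots,s_l$ grow, all others including $s_j$ stay fixed, and $p_l$ stays at least~$\Delta$. So Lemma~\ref{lem:transfer} applies. Each exchange moves $i$ to the right or $l$ to the left, and neither ever moves back, so the process ends. On each nonempty side, declare the first job with $p_i<\beta_i$ free, or the last job of the side if there is none. This defines a pattern satisfying~(i).

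  For~(ii), let $r$, $p$ and $s$ refer to the scenario just obtained. Consider the following constraints on variables $r'_1,\dots,r'_n$ and $s'_1,\dots,s'_{n+1}$:
  \begin{enumerate}[(C1)]
    \item $s'_{l+1}-s'_l=p_l$ for every non-free job~$l$;
    \item $\max\{\alpha_l,\min\{p_l,\Delta\}\}\leq s'_{l+1}-s'_l\leq\beta_l$ for every free job~$l$;
    \item $s'_j=r'_j$, and the inequalities~(b) of Lemma~\ref{lem:transfer};
    \item $r'_l\in[\underline r_l,\hat r_l]$ if $r_l\leq\hat r_l$, and $r'_l\in[\hat r_l,\overline r_l]$ otherwise.
  \end{enumerate}
  They define a bounded polyhedron containing $(r,s)$. By Lemma~\ref{lem:transfer}, each of its points gives a scenario in~$\mathcal{B}$ with regret at least~$\Delta$, and this scenario satisfies~(i). The budget used is an affine function on the polyhedron. Hence some vertex gives a scenario in~$U_1$.

  Form a graph on the variables and the constant~$0$, with one edge for each constraint that is tight at this vertex. The graph is connected, since a component without~$0$ could be shifted slightly in both directions. The edges of type~(C1) group the variables $s'_i$ into at most three blocks. Contract the blocks and take a simple path from~$0$ to a given variable or its block. No two variables $r'_l$ are adjacent, so the path contains at most four of them and has at most seven edges. Along each edge, the value changes by an element of~$Z$ or by at most~$\Delta$ in absolute value. Within each block it changes by an amount that is within $n\Delta$ of an element of~$Z$, by~(i). Thus every variable is within $(3n+7)\Delta\leq10n\Delta$ of a sum of ten elements of~$Z$. The processing time of a free job is a difference of two variables, and (ii) follows. \qed
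\end{pf}

\begin{theorem}\label{thm:continuous}
  There is a deterministic $\delta$-test for $U_1$ whose running time is $(n/\delta)^{O(1/\delta^2)}$ times a polynomial in the input size.
\end{theorem}

\begin{pf}
  Let $\gamma=\delta\Delta/(2n)$. The \emph{grid points} of a parameter are the points of its interval that differ from its nominal value by an integer multiple of~$\gamma$. For each of the $O(n^3)$ patterns, we build lists as follows. For the processing time of a non-free job~$l$, we allow the grid points within $2\Delta$ of~$p^*_l$. For every other parameter, we allow the grid points within $21n\Delta$ of an anchor. The list~$L_l$ contains all allowed pairs $(r,p)$ for job~$l$, with cost $w_l|r-\hat r_l|+|p-\hat p_l|$. The resulting set~$U_3$ is contained in~$U_1$.

  The lists have length polynomial in $n/\delta$. They are also $Q$-bounded for some~$Q$ polynomial in $n/\delta$. Indeed, in a sum $p[i,l]$, the total of the non-free jobs lies in a fixed translate of $\gamma\mathbb{Z}$ and within $2n\Delta$ of a fixed number, and there are at most two free jobs.

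  Suppose that some scenario in~$U_1$ has regret at least~$\Delta$, and take the pattern and the scenario of Lemma~\ref{lem:structure}. Round each parameter towards its nominal value to the nearest grid point. The result respects the budget and uses only allowed values. By Lemma~\ref{lem:monotone}, its regret is at least $\Delta-2n\gamma=(1-\delta)\Delta$. We apply Theorem~\ref{thm:lists} with target $(1-\delta)\Delta$ to the lists of every pattern. At least one run succeeds, and any scenario returned has regret at least $(1-4\delta)(1-\delta)\Delta\geq(1-5\delta)\Delta$. \qed
\end{pf}

The exchange in Lemma~\ref{lem:structure} is the only step that needs equal weights on the processing time deviations. We leave open whether arbitrary weights on them admit an approximation scheme.

All results carry over to the maximum lateness problem $1||L_{\max}$, with uncertain due dates in place of the release dates. To see this, put $r_j=H-d_j$ for a sufficiently large constant~$H$. By~\eqref{eq:makespan}, the maximum lateness of a sequence equals the makespan of the reversed sequence minus~$H$, so the regrets agree. Combining Theorems~\ref{thm:hard} and~\ref{thm:continuous} with Corollaries~\ref{cor:test} and~\ref{cor:discrete} gives our main result.

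\begin{corollary}
  With uncertainty set $U_1$ or $U_2$, the problems Robust Regret $1|r_j|C_{\max}$ and Robust Regret $1||L_{\max}$ are strongly NP-hard and admit a deterministic polynomial time approximation scheme. For $0<\varepsilon\leq1$, a schedule with regret at most $(1+\varepsilon)R^*$ is found in time $(n/\varepsilon)^{O(1/\varepsilon^2)}$ times a polynomial in the input size. No fully polynomial scheme exists unless $\mathrm{P}=\mathrm{NP}$.
\end{corollary}

\end{document}
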